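\documentclass[11pt]{article}
\usepackage[margin=3cm,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\usepackage[colorlinks,linkcolor=red!50!black,citecolor=green!40!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newtheorem{construction}{Construction}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SRDG}{\textnormal{\textsc{SRDG}}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\DG}{\mathcal{G}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\arr}{arr}

\title{\Large\bf Smooth Routing in Uncapacitated Decaying Stars:\\ A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fluschnik, Pucic, and Renken asked how hard it is to schedule fixed paths without collisions in a graph whose connections cease at given deadlines.
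Their main theorem is that this problem is NP-hard on uncapacitated, exogenous decaying trees with lifetime four.
We give a short proof of this theorem by a direct reduction from \textsc{3-SAT} that uses a single gadget of three paths.
The proof works for every fixed lifetime of at least three, and the tree it produces is a star with undirected edges and zero traversal times.
We also observe that uncapacitated instances with lifetime at most two are solvable in polynomial time.
\end{abstract}

\section{Introduction}

When a flood or a fire spreads, roads close one after another.
Even if all evacuation routes are fixed in advance, one still has to decide who uses which road at what time.
Fluschnik, Pucic, and Renken~\cite{FPR26} modeled this task by decaying graphs.
They showed that it is NP-hard on trees, even if there are only four time steps and any number of routes may wait at a vertex.
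We look for the simplest reason for this hardness, and find it in a single crossing with three time steps.

\paragraph*{The model and the decision problem.}
All notions are those of~\cite{FPR26}.
A \emph{decaying graph} $\DG=(V,E,A,c,\theta,d,\tau)$ has vertices~$V$, undirected edges~$E$, arcs~$A$, and a \emph{lifetime}~$\tau\in\mathbb{N}$.
Each vertex~$v$ has a capacity~$c(v)\in\mathbb{N}$.
Each \emph{connection} $e\in E\cup A$ has a traversal time $\theta(e)\in\{0,\dots,\tau-1\}$ and a deadline $d(e)\in\{1,\dots,\tau\}$.

Let $\Pset$ be a set of paths in~$\DG$.
A \emph{temporalization}~$\pi$ gives each path $P=(e_1,\dots,e_k)\in\Pset$ a departure time $\pi(P,e_i)\in\{1,\dots,\tau\}$ on each of its connections, subject to \emph{adequacy}:
\[
 \pi(P,e_i)+\theta(e_i)\le \pi(P,e_{i+1})\quad (i<k),
 \qquad
 \pi(P,e_i)+\theta(e_i)\le d(e_i)\quad (i\le k).
\]
It is \emph{temporally edge-disjoint} if the departure times of any two paths on a common connection~$e$ differ, and differ by at least $\max\{1,\theta(e)\}$ if $e$ is an edge that they use in opposite directions.
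A path is \emph{located} at an inner vertex from its arrival through its departure, at its source only when it departs, and at its sink only when it arrives.
We call $\pi$ \emph{valid} if it is temporally edge-disjoint and no vertex~$v$ ever has more than~$c(v)$ paths located at it.

\begin{problem}[\textsc{Smooth Routing in Decaying Graphs} (\SRDG)]
\textbf{Given} a decaying graph~$\DG$ and a set~$\Pset$ of paths in it, \textbf{decide} whether $(\DG,\Pset)$ admits a valid temporalization.
\end{problem}

An instance is \emph{uncapacitated} if each $c(v)$ is at least the number of paths containing~$v$, and \emph{capacitated} otherwise.

\paragraph*{Our contributions.}
The main theorem of Fluschnik et al.~\cite[Theorem~6]{FPR26} states that \SRDG{} is NP-hard on uncapacitated, exogenous decaying trees with lifetime four.
Their reduction starts from a variant of \textsc{3-SAT} in which each literal occurs exactly twice.
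It builds a tree of depth four, with 20 vertices and 18 paths per variable, and analyzes the interplay of blocker, validity, and verifier paths in a sequence of auxiliary statements.

Our proof starts from ordinary \textsc{3-SAT} and repeats one gadget, consisting of three paths with a common source.
One direction of its correctness is read off a $3\times 3$ Latin square, and the other needs only the pigeonhole principle.
The NP-hardness of \textsc{3-SAT} is the only result that it relies on.

The proof also gives more (see Table~\ref{tab:results}).
Hardness holds on uncapacitated, exogenous \emph{stars} with any fixed lifetime $\tau\ge3$ (Theorem~\ref{thm:main}).
For uncapacitated instances, lifetime at most two is tractable (Proposition~\ref{prop:two}).
This settles two questions left open in~\cite{FPR26}: the complexity on uncapacitated stars, and on uncapacitated, exogenous trees with lifetime two or three.

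\begin{table}[t]
\centering
\caption{Complexity of \SRDG{} on uncapacitated instances. All hardness results hold for exogenous decaying graphs.}
\label{tab:results}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
 & $\tau\le 2$ & $\tau=3$ & $\tau=4$\\
\midrule
star & P (Prop.~\ref{prop:two}) & NP-hard (Thm.~\ref{thm:main}) & NP-hard (Thm.~\ref{thm:main})\\
tree & P (Prop.~\ref{prop:two}) & NP-hard (Thm.~\ref{thm:main}) & NP-hard (\cite{FPR26}; Thm.~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Related work.}
The closest work is~\cite{FPR26}, which contains the only earlier proof of the theorem that we know of.
From it we take the use of blocker paths, and the way of testing a clause by sending three paths over one edge so that one of them must be early.
Our variable gadget is an even cycle with two states.
This is a classical device, familiar from the truth-setting component in the reduction from \textsc{3-SAT} to \textsc{3-Dimensional Matching}~\cite{GJ79}.

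If waiting were forbidden, then scheduling our instances would amount to edge-coloring a bipartite graph with three colors, with restricted colors on some edges.
Problems of this kind are NP-complete, as shown by Even, Itai, and Shamir~\cite{EIS76} in the language of timetables, and later by Asratian and Kamalian~\cite{AK87}, Fiala~\cite{Fiala03}, and Marx~\cite{Marx05}.
Asratian and Kamalian reserve a color at a vertex by a pendant edge, much as our blockers reserve a time step, and Marx also uses cyclic variable gadgets.
We do not use these results; our part is a direct construction that stays correct when paths may wait.
Thresholds at small constant schedule lengths are also known in shop scheduling~\cite{WHH97}.

\section{Preliminaries}

A decaying graph is a \emph{decaying tree} (\emph{star}) if its underlying simple undirected graph is a tree (star).
A decaying tree is \emph{exogenous} if, for each $t\in\{1,\dots,\tau\}$, the connections with deadline at least~$t$ form a single tree, apart from isolated vertices.
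When an edge is oriented from~$u$ to~$v$, we call $u$ its \emph{tail} and $v$ its \emph{head}.

\section{Computational Complexity}

We prove hardness in Section~\ref{sec:stars} and treat lifetime two in Section~\ref{sec:two}.

\subsection{On uncapacitated stars}
\label{sec:stars}

\begin{theorem}
\label{thm:main}
For every fixed $\tau\ge 3$, \SRDG{} is NP-hard on uncapacitated, exogenous decaying stars with lifetime~$\tau$, even if all connections are undirected edges with traversal time zero.
\end{theorem}

Since stars are trees, the case $\tau=4$ implies \cite[Theorem~6]{FPR26}.

We reduce from the NP-hard~\cite{GJ79} problem \textsc{3-SAT}: given a formula $\phi=C_1\wedge\dots\wedge C_M$ in which each clause consists of three distinct literals, decide whether $\phi$ is satisfiable.
We may assume that $M\ge2$.
The idea is to encode $\phi$ as a graph~$H$ and to let each edge of~$H$ hand out the time steps $1,2,3$, one to each endpoint and one to a blocker.

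\begin{construction}
\label{con:star}
We first define an auxiliary graph~$H$ in which each edge~$e$ has a \emph{type} $\delta(e)\in\{1,2,3\}$ (see Figure~\ref{fig:star}(a)).
\begin{itemize}
\item For each variable~$x$, add a cycle, called the \emph{ring} of~$x$, through the \emph{literal vertices}
\[
 (x,1),\ (\neg x,1),\ (x,2),\ (\neg x,2),\ \dots,\ (x,M),\ (\neg x,M)
\]
in this order. The edges $\{(x,j),(\neg x,j)\}$ have type~2, and the other ring edges have type~1.
\item For each clause~$C_j$, add a \emph{clause vertex}~$w_j$. For each literal $\ell\in C_j$, join $w_j$ to $(\ell,j)$ by an edge of type~3.
\end{itemize}
Thus each literal vertex has one edge of type~1, one of type~2, and at most one of type~3.

The decaying star~$\DG$ has lifetime~$\tau$, center~$z$, and traversal times zero.
Its leaves are the vertices of~$H$, two vertices $s_e$ and~$b_e$ for each edge~$e$ of~$H$, and one idle vertex~$z'$.
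Edge $\{z,b_e\}$ has deadline~$\delta(e)$, edge $\{z,z'\}$ has deadline~$\tau$, and all other edges have deadline~3.
For each edge $e=\{u,v\}$ of~$H$, the set~$\Pset$ contains the three paths
\[
 P_{e,u}=(s_e,z,u),\qquad P_{e,v}=(s_e,z,v),\qquad B_e=(s_e,z,b_e)
\]
(see Figure~\ref{fig:star}(b)).
We call $B_e$ the \emph{blocker} of~$e$.
All capacities are~$|\Pset|$.
\hfill$\diamond$
\end{construction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  dot/.style={circle,fill,inner sep=1.6pt},
  lab/.style={midway,fill=white,inner sep=1.5pt,font=\scriptsize},
  every label/.style={font=\small},
  route/.style={->,>=latex,line width=2pt,opacity=0.4,rounded corners}]
\begin{scope}
 \node at (-2.7,2.4) {(a)};
 \node[dot,label=above:{$(x,1)$}] (p1) at (0,1.6) {};
 \node[dot,label=above:{$(\neg x,1)$}] (n1) at (2,1.6) {};
 \node[dot,label=below:{$(x,2)$}] (p2) at (2,0) {};
 \node[dot,label=below:{$(\neg x,2)$}] (n2) at (0,0) {};
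 \node[dot,label=above:{$w_1$}] (w1) at (-1.6,1.6) {};
 \node[dot,label=below:{$w_2$}] (w2) at (-1.6,0) {};
 \draw[thick,->,>=latex] (p1) -- node[lab]{2} (n1);
 \draw[thick,->,>=latex] (n1) -- node[lab]{1} (p2);
 \draw[thick,->,>=latex] (p2) -- node[lab]{2} (n2);
 \draw[thick,->,>=latex] (n2) -- node[lab]{1} (p1);
 \draw[thick] (w1) -- node[lab]{3} (p1);
 \draw[thick] (w2) -- node[lab]{3} (n2);
 \draw[thick,dotted] (w1) -- (-2.4,1.9) (w1) -- (-2.4,1.3)
                     (w2) -- (-2.4,0.3) (w2) -- (-2.4,-0.3);
\end{scope}
\begin{scope}[xshift=5cm,yshift=0.8cm]
 \node at (-0.6,1.6) {(b)};
 \node[dot,label=left:{$s_e$}] (s) at (0,0) {};
 \node[dot] (z) at (2,0) {};
 \node[font=\small] at (1.85,0.6) {$z$};
 \node[dot,label=right:{$u$}] (u) at (4.2,1.2) {};
 \node[dot,label=right:{$v$}] (v) at (4.2,0) {};
 \node[dot,label=right:{$b_e$}] (b) at (4.2,-1.2) {};
 \draw[route,blue] (0,0.32) -- (2,0.32) -- (4.05,1.42);
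 \draw[route,green!50!black] (0,0.17) -- (4.1,0.17);
 \draw[route,red] (0,-0.26) -- (2,-0.26) -- (4.05,-1.42);
 \draw[thick] (s) -- node[lab]{3} (z);
 \draw[thick] (z) -- node[lab]{3} (u);
 \draw[thick] (z) -- node[lab]{3} (v);
 \draw[thick] (z) -- node[lab]{$\delta(e)$} (b);
\end{scope}
\end{tikzpicture}
\caption{Construction~\ref{con:star}.
(a)~Part of~$H$ for $M=2$, $x\in C_1$, and $\neg x\in C_2$, with edges labeled by their types. The orientation shown encodes that $x$ is true.
(b)~The three paths for an edge $e=\{u,v\}$ of~$H$, with the edges of the star labeled by their deadlines.}
\label{fig:star}
\end{figure}

The instance is computable in polynomial time and is uncapacitated.
It is exogenous because, for each $t\le\tau$, the edges with deadline at least~$t$ form a star containing $\{z,z'\}$.

Write $\dep(P)$ and $\arr(P)$ for the times assigned to the first and second edge of a path~$P$.
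We say that $P$ \emph{departs} and \emph{arrives} at these times.
Two paths share an edge exactly if they have the same source or the same sink, so the definition of validity reads as follows.

\begin{observation}
\label{obs:valid}
An assignment of times is a valid temporalization of $(\DG,\Pset)$ if and only if
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $1\le\dep(P)\le\arr(P)\le 3$ for every path~$P$, and $\arr(B_e)\le\delta(e)$ for every edge~$e$ of~$H$,
\item paths with the same source depart at different times, and
\item paths with the same sink arrive at different times.
\end{enumerate}
\end{observation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $\phi$ is satisfiable if and only if the instance $(\DG,\Pset)$ from Construction~\ref{con:star} has a valid temporalization.

\smallskip\noindent$(\Rightarrow)$\quad
Fix a satisfying assignment, and call a literal vertex $(\ell,j)$ true or false according to the value of~$\ell$.
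Every ring edge has one true and one false endpoint.
The blockers and the paths to literal vertices do not wait; they depart and arrive at the time given by the following Latin square.
\begin{center}
\begin{tabular}{@{}cccc@{}}
\toprule
$\delta(e)$ & $B_e$ & $P_{e,v}$ with $v$ true & $P_{e,v}$ with $v$ false\\
\midrule
1 & 1 & 3 & 2\\
2 & 2 & 1 & 3\\
3 & 3 & 2 & 1\\
\bottomrule
\end{tabular}
\end{center}
For an edge $e=\{w_j,v\}$ of type~3, the path $P_{e,w_j}$ departs at the unused time of the last row, that is, at time~1 if $v$ is true and at time~2 if $v$ is false.
Since $C_j$ is satisfied, one of the three paths to~$w_j$ departs at time~1.
Let it arrive at time~1, and let the other two arrive at times 2 and~3.

Condition~(i) holds by these choices.
Condition~(ii) holds because no row repeats an entry.
Condition~(iii) holds at literal vertices because no column repeats an entry, at clause vertices by the choice above, and at each $b_e$ because it is the sink of only one path.

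\smallskip\noindent$(\Leftarrow)$\quad
Fix a valid temporalization.
By Observation~\ref{obs:valid}, three paths with a common source depart at the times $1,2,3$ in some order, and three paths with a common sink arrive at the times $1,2,3$ in some order.

Let $e$ be a ring edge.
Its blocker departs at time at most $\delta(e)\le2$, so $P_{e,v}$ departs at time~3 for exactly one endpoint~$v$ of~$e$.
Orient $e$ towards~$v$.
The path $P_{e,v}$ also arrives at time~3, so by~(iii) no vertex is the head of two edges.
Hence every ring is a directed cycle.
In the ring of~$x$, the tails of the type-2 edges are therefore either all the vertices $(x,j)$ or all the vertices $(\neg x,j)$.
Set $x$ to true in the first case and to false in the second.
Then a literal~$\ell$ is true whenever $(\ell,j)$ is the tail of its type-2 edge.

Consider a clause~$C_j$.
One of the three paths to~$w_j$ arrives, and thus departs, at time~1.
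Let it be $P_{e,w_j}$, where $e=\{w_j,v\}$ and $v=(\ell,j)$ with $\ell\in C_j$.
The vertex~$v$ is also the sink of three paths, so some $P_{f,v}$ arrives, and thus departs, at time~1.
The edge~$f$ does not have type~3, since then $f=e$ and $P_{e,w_j}$ already departs from~$s_f$ at time~1.
It does not have type~1, since then $B_f$ departs from~$s_f$ at time~1.
So $f$ has type~2.
As $P_{f,v}$ does not depart at time~3, the vertex~$v$ is the tail of~$f$.
Hence $\ell$ is true and $C_j$ is satisfied.
\end{proof}

\begin{remark}
By (ii) and~(iii), no two paths are ever located at the same leaf at the same time.
The reduction thus stays correct if all leaves get capacity one.
This also reproves the NP-hardness on capacitated stars with constant lifetime~\cite[Theorem~4]{FPR26}, with lifetime~3 in place of~27.
\end{remark}

\subsection{On uncapacitated graphs with lifetime two}
\label{sec:two}

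Unless $\mathrm{P}=\mathrm{NP}$, the bound $\tau\ge3$ in Theorem~\ref{thm:main} cannot be lowered.
The argument is the standard encoding of two-valued choices in \textsc{2-SAT}, as used for timetables in~\cite{EIS76}.

\begin{proposition}
\label{prop:two}
\SRDG{} is solvable in polynomial time on uncapacitated decaying graphs with lifetime at most two.
\end{proposition}

\begin{proof}
Regard each value $\pi(P,e)\in\{1,2\}$ as a Boolean variable; if $\tau=1$, then the deadlines exclude the value~2.
The capacities impose no restriction.
Adequacy and temporal edge-disjointness consist of polynomially many conditions, each involving at most two variables.
For each condition and each choice of values that violates it, add the clause with at most two literals that excludes this choice.
The satisfying assignments of the resulting 2-CNF formula are exactly the valid temporalizations, and satisfiability of 2-CNF formulas is decidable in linear time~\cite{APT79}.
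\end{proof}

\section{Epilogue}

The hardness of smooth routing on uncapacitated trees is already present in a star with three time steps, and one gadget of three paths is enough to show it.
Of the two uncapacitated classes singled out in~\cite{FPR26}, stars and paths, the second remains open.
A hardness proof there would need unbounded lifetime, since decaying paths with constant lifetime are tractable~\cite{FPR26}.
We also leave open the complexity of capacitated instances with lifetime two, where a capacity constraint can involve more than two variables.

\begin{thebibliography}{9}

\bibitem{APT79}
B.~Aspvall, M.~F. Plass, and R.~E. Tarjan.
A linear-time algorithm for testing the truth of certain quantified Boolean formulas.
\emph{Inf. Process. Lett.}, 8(3):121--123, 1979.

\bibitem{AK87}
A.~S. Asratian and R.~R. Kamalian.
Interval colorings of edges of a multigraph.
\emph{Applied Mathematics}, 5:25--34, Yerevan State University, 1987.
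English translation: arXiv:1401.8079.

\bibitem{EIS76}
S.~Even, A.~Itai, and A.~Shamir.
On the complexity of timetable and multicommodity flow problems.
\emph{SIAM J. Comput.}, 5(4):691--703, 1976.

\bibitem{Fiala03}
J.~Fiala.
NP completeness of the edge precoloring extension problem on bipartite graphs.
\emph{J. Graph Theory}, 43(2):156--160, 2003.

\bibitem{FPR26}
T.~Fluschnik, A.~Pucic, and M.~Renken.
Smooth routing in decaying trees.
arXiv:2603.23504, 2026.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{Marx05}
D.~Marx.
NP-completeness of list coloring and precoloring extension on the edges of planar graphs.
\emph{J. Graph Theory}, 49(4):313--324, 2005.

\bibitem{WHH97}
D.~P. Williamson, L.~A. Hall, J.~A. Hoogeveen, C.~A.~J. Hurkens, J.~K. Lenstra, S.~V. Sevast'janov, and D.~B. Shmoys.
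Short shop schedules.
\emph{Oper. Res.}, 45(2):288--294, 1997.

\end{thebibliography}

\end{document}
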